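# Inconsistency and Sharp Thresholds for Variational Selection of the Number of Components in Latent Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the evidence lower bound (ELBO) is known to recover the number of components of an exponential-family mixture, whose likelihood is explicit. We show that this conclusion reverses when each component carries a continuous latent variable that must itself be approximated. For latent Gaussian mixtures with a general identifiable observation model, any inexactness of the local variational family at the truth makes the optimal ELBO grow by order $n$ with every added component. The largest candidate is then selected, although the model is correctly specified. For Poisson-lognormal mixtures we also find, up to constants, the sequencing depth at which consistency returns. With $K^*$ true components, candidates up to $K_{\max}$ and $s=K_{\max}-K^*+1$, this depth is $(n/\log n)^{1/2-1/(4s)}$. Above it the ELBO selects $K^*$, and below it the ELBO selects $K_{\max}$. Both results also hold for the variational BIC.

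*Keywords:* Finite mixture models; Model selection; Evidence lower bound; Gaussian variational approximation; Poisson-lognormal model.

## 1 Introduction

The number of components of a mixture is often chosen by comparing optimized variational bounds. Wang and Yang (2024) justified this practice for exponential-family components. They showed that each redundant component lowers the mean-field ELBO by a multiple of $\log n$, so that its maximizer is consistent. In their setting the only latent variable attached to an observation is its label, and the variational distribution of the label is unrestricted.

Variational methods are needed most when the component density is itself an intractable integral. The Poisson-lognormal model for sequencing counts and species abundances is a standard example (Aitchison and Ho, 1989; Chiquet et al., 2021). Each observation has a latent Gaussian vector, whose conditional law is approximated by a Gaussian. The number of clusters is then chosen by inserting the resulting bound into BIC (Subedi and Browne, 2020; Liu et al., 2026).

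This paper asks whether such a choice is consistent. One might expect the local approximation error to be nearly the same for all candidates, and therefore to cancel. It does not cancel, because a Gaussian is a mixture of narrower Gaussians, and the approximation is more accurate within a narrow component. Extra components can thus tighten the bound while barely changing the law of the data.

### 1.1 Related literature

Watanabe and Watanabe (2006) bounded the ELBO of Gaussian mixtures. Wang and Yang (2024) obtained matching bounds, and Pham et al. (2026) derived weak limits of the variational estimator. Zhang and Yang (2023) treated ELBO selection in regular models, and Chérief-Abdellatif and Alquier (2018) proved oracle inequalities for the selected mixture density. None of these works restricts the conditional law of a continuous latent variable within a component.

Such restrictions have been studied for parameter estimation in a fixed model. Turner and Sahani (2011) observed that variational estimates are drawn towards parameters at which the bound is tight. Westling and McCormick (2019) analyzed them as M-estimators, which can be inconsistent. Hall et al. (2011) proved consistency in a Poisson mixed model with growing group sizes. That mixtures tighten variational bounds goes back to Jaakkola and Jordan (1998). We know of no earlier theorem on how the local approximation affects the selected number of components.

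Our threshold is governed by the weak identifiability of location-scale Gaussian mixtures (Ho and Nguyen, 2016). Zhang and Zhang (2026) determined the Ho–Nguyen exponent using Gauss–Hermite quadrature and a sign-change bound for Gaussian sums, which goes back to Kalai et al. (2010). Related sign-change arguments appear in arXiv:2612.46005. We use both tools and claim no novelty for that exponent.

### 1.2 Our contributions

First, we prove that the ELBO and the variational BIC eventually increase by a multiple of $n$ from every order $K$ to $K+1$ (Theorem 2). The result holds in any dimension, for any true mixture and for any Dirichlet hyperparameter. It covers Gaussian, diagonal Gaussian and fully factorized local families whenever they are inexact at the truth.

Second, we determine how informative each observation must be to undo this effect. In a Poisson-lognormal mixture at depth $N$, the reward for $s-1$ redundant components has exact order $nN^{-4s/(2s-1)}$, against a penalty of order $\log n$ (Theorem 4). This gives a sharp transition between selecting the true order and selecting the largest one (Corollary 5).

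Section 2 defines the model and the criteria, and Section 3 states the results. A discussion, examples, the main technical tools and all proofs are in the supplementary material.

## 2 Background and Problem Formulation

### 2.1 Notation

We write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance and $D_{\rm KL}$ for the Kullback–Leibler divergence. The Euclidean norm of a vector or matrix is $|\cdot|$. For $\eta=(\mu,\Sigma)$, let $\gamma_\eta=\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ and $\Lambda=\Sigma^{-1}$. The dimension of $\eta$ is $m=d+d(d+1)/2$. Positive constants $c,C$ may change between lines, and never depend on $n$ or, in the setting of Section 3.3, on $N$.

### 2.2 Latent Gaussian mixtures

Let $f(x\mid u)$ be a known observation density. The observations are independent, with
$$
P(S_i=k)=w_k,\qquad U_i\mid S_i=k\sim\gamma_{\eta_k},\qquad X_i\mid U_i\sim f(\cdot\mid U_i).
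$$
The parameter $\theta=(w_k,\eta_k)_{k\le K}$ ranges over the set $\Theta_K$ on which $w$ lies in the simplex and each $\eta_k$ lies in a given set $\Omega$. Its dimension is $d_K=K(m+1)-1$. Put
$$
H_\theta=\sum_k w_k\gamma_{\eta_k},\qquad g(x;\eta)=\int f(x\mid u)\,\gamma_\eta(du),\qquad p_\theta=\sum_kw_k\,g(\cdot;\eta_k).
$$
The data come from $p^*=p_{\theta^*}$, where $\theta^*$ has $K^*$ distinct atoms $\eta_l^*$ with positive weights $w^*_l$. We write $H^*=H_{\theta^*}$ and $\ell_n^*=\sum_i\log p^*(X_i)$, and use $\mathbb P^*,\mathbb E^*$ for the true law.

### 2.3 Component selection via variational approximation

The variational distribution is a product of an arbitrary law $q$ for $\theta$ and a law for each pair $(S_i,U_i)$. The conditional law of $U_i$ given $S_i=k$ is chosen separately for each $i$ and $k$ from a *local family* $\mathcal Q$. For $r\in\mathcal Q$, let
$$
\lambda(x;r,\eta)=\int\log f(x\mid u)\,r(du)-D_{\rm KL}(r\|\gamma_\eta).
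$$
Given a prior $\pi_K$, optimizing the local factors shows that the optimal ELBO is
$$
\widehat{\mathcal L}_K=\sup_q\Big\{\sum_{i=1}^n\log\tilde p_q(X_i)-D_{\rm KL}(q\|\pi_K)\Big\},\qquad
\tilde p_q(x)=\sum_k\exp\Big\{\mathbb E_q\log w_k+\sup_{r\in\mathcal Q}\mathbb E_q\lambda(x;r,\eta_k)\Big\}.
$$

Let $\Pi_{x,\eta}(du)\propto f(x\mid u)\gamma_\eta(du)$ be the exact conditional law. The *local gap* is $\Delta(x;\eta)=\inf_{r\in\mathcal Q}D_{\rm KL}(r\|\Pi_{x,\eta})$. Define
$$
\tilde g(x;\eta)=\exp\sup_{r\in\mathcal Q}\lambda(x;r,\eta)=g(x;\eta)e^{-\Delta(x;\eta)},\qquad
\tilde p_\theta=\sum_kw_k\,\tilde g(\cdot;\eta_k),\qquad \ell_n(\theta)=\sum_i\log\tilde p_\theta(X_i).
$$
Variational EM maximizes $\ell_n$, and the variational BIC is
$$
\widehat{\mathcal B}_K=\sup_{\Theta_K}\ell_n-\frac{d_K}2\log n .
$$
We write $\widehat K$ for a maximizer over $K\le K_{\max}$ of either criterion.

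## 3 Theoretical Results

### 3.1 Assumptions

**Assumption P.** Under $\pi_K$ the weights are Dirichlet$(\phi_0,\dots,\phi_0)$ with $\phi_0>0$. Independently, the $\eta_k$ are i.i.d. with a density that is continuous and positive on $\Omega$.

The first theorem concerns a general observation model.

**Assumption A.** The set $\Omega$ consists of all $(\mu,\Sigma)$ with $\Sigma$ positive definite, and the following conditions hold.

1. (*Growth*) There are functions $F$ and $B$, with $\mathbb E^*B(X)<\infty$, such that $0\le\log\{F(x)/f(x\mid u)\}\le B(x)e^{C|u|}$.
2. (*Identifiability*) Every $f(x\mid\cdot)$ extends continuously to a fixed metrizable compactification $\mathcal U$ of $\mathbb R^d$. The only probability measure $H$ on $\mathcal U$ with $\int f(\cdot\mid u)H(du)=p^*$ almost everywhere is $H^*$.
3. (*Local family*) $\mathcal Q$ is a weakly closed set of probability measures on $\mathbb R^d$ that contains every $\mathcal N(u,\sigma^2I)$.
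4. (*Inexactness*) $\mathbb P^*(\Pi_{X,\eta_l^*}\notin\mathcal Q)>0$ for some $l$.

Gaussian families become weakly closed when degenerate Gaussians are added, and this changes neither criterion. Assumption P allows the normal–inverse-Wishart prior. Appendix B verifies Assumption A in several models.

The second theorem concerns counts whose depth may vary with $n$.

**Assumption B.** Given $U_i$, the coordinates $X_{ij}$ are independent Poisson$(Ne^{U_{ij}})$ variables, where $N=N_n\ge1$ is known. The set $\Omega$ is a compact set of nondegenerate Gaussian parameters with every $\eta^*_l$ in its interior. The bound $K_{\max}>K^*$ is fixed.

### 3.2 Large sample behavior of the ELBO

We first relate the ELBO to $\ell_n$. The following deterministic lemma holds for every local family.

**Lemma 1.** *Suppose Assumption P holds and $f(x\mid\cdot)$ is bounded for each $x$.*

*(a) $\widehat{\mathcal L}_K\le\log\int e^{\ell_n}d\pi_K\le\sup_{\Theta_K}\ell_n$.*

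*(b) For large $n$, uniformly over $\theta$ with atoms in a fixed compact subset of the interior of $\Omega$,*
$$
\widehat{\mathcal L}_K\ge\ell_n(\theta)-\frac{d_K}2\log n-\Big(\frac{m+1}2-\phi_0\Big)\sum_k\log\Big(w_k+\frac1n\Big)-C,
$$
*where $C$ does not depend on $f$, $\mathcal Q$ or the data.*

**Theorem 2 (Every added component is rewarded).** *Suppose Assumptions P and A hold. For every $K\ge1$ there is $c_K>0$ such that, almost surely for all large $n$,*
$$
\widehat{\mathcal L}_{K+1}-\widehat{\mathcal L}_K\ge c_Kn\qquad\text{and}\qquad\widehat{\mathcal B}_{K+1}-\widehat{\mathcal B}_K\ge c_Kn .
$$

The next statement is an immediate consequence.

**Corollary 3 (Inconsistency).** *Under Assumptions P and A, for every fixed $K_{\max}$, almost surely $\widehat K=K_{\max}$ for all large $n$. If $K_{\max}\to\infty$ with $n$, then $\widehat K\to\infty$ almost surely. Both conclusions persist after subtracting any penalty that is $o(n)$ for each $K$.*

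Assumption A4 cannot be dropped. If it fails, then $\ell_n(\theta^*)=\ell_n^*$, and Lemma 1(b) gives $\widehat{\mathcal L}_{K^*}\ge\ell_n^*-C\log n$. Lemma 1(a) and Markov's inequality give $\widehat{\mathcal L}_K\le\ell^*_n+O_P(1)$ for each $K$. Under A1–A3, over-specification therefore raises the ELBO by order $n$ if and only if the local family is inexact at the truth.

### 3.3 The depth needed for consistency

As $N$ grows, $\Pi_{x,\eta}$ becomes nearly Gaussian and the reward shrinks. The next theorem gives its exact order. Here $\Omega$ is compact, so the effect does not depend on vanishing variances.

**Theorem 4 (Two-sided bound).** *Suppose Assumptions P and B hold, and let $\mathcal Q$ be either all Gaussians or all Gaussians with diagonal covariance. There are $N_0,c,C>0$ such that, for every sequence $N\ge N_0$, the following statements hold with probability tending to one. For $K^*<K\le K_{\max}$ and $s=K-K^*+1$,*
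$$
c\,nN^{-\frac{4s}{2s-1}}-C\log n\;\le\;\widehat{\mathcal L}_K-\widehat{\mathcal L}_{K^*}\;\le\;C\,nN^{-\frac{4s}{2s-1}}-c\log n .
$$
*For $K<K^*$, $\widehat{\mathcal L}_K-\widehat{\mathcal L}_{K^*}\le-cn$. The same bounds hold for $\widehat{\mathcal B}_K-\widehat{\mathcal B}_{K^*}$.*

**Corollary 5 (Sharp threshold).** *In the setting of Theorem 4, let $s=K_{\max}-K^*+1$ and*
$$
N_n^{\rm crit}=\Big(\frac n{\log n}\Big)^{\frac12-\frac1{4s}} .
$$
*There are $N_1,c,C>0$ such that, for both criteria:*

1. *if $N\ge CN_n^{\rm crit}$, then $\mathbb P^*(\widehat K=K^*)\to1$;*
2. *if $N_1\le N\le cN_n^{\rm crit}$, then $\mathbb P^*(\widehat K=K_{\max})\to1$.*

The exponents are $3/8,\ 5/12,\ 7/16,\dots$. They do not depend on the dimension, the true mixture or the prior. Enlarging the list of candidates can destroy consistency. For example, at $N=n^{2/5}$ the ELBO selects $K^*$ when $K_{\max}=K^*+1$, and selects $K^*+2$ when $K_{\max}=K^*+2$.

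The exponent arises as follows. The local gap has order $N^{-1}$, but its leading term is common to all components, and the part that depends on $\eta$ has order $N^{-2}$. Splitting a true component into $s$ pieces, with variances reduced by a fraction $t$, gains $N^{-2}t$ per observation. The pieces can match $2s-1$ moments, so the likelihood loses only $t^{2s}$. The best $t$ yields $N^{-4s/(2s-1)}$. The upper bound shows that no other use of the extra components improves this order.

At any depth, consistency can be restored by enriching the local family.

**Proposition 6.** *Suppose Assumptions P and B hold. Let the local families $\mathcal Q_n$ be arbitrary, subject to $\mathbb E^*\max_l\Delta(X;\eta_l^*)=o(\log n/n)$. Then $\mathbb P^*(\widehat K=K^*)\to1$ for both criteria.*

## References

Aitchison, J. and Ho, C. H. (1989). The multivariate Poisson-log normal distribution. *Biometrika* 76.

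Chambaz, A. and Rousseau, J. (2008). Bounds for Bayesian order identification with application to mixtures. *Ann. Statist.* 36.

Chérief-Abdellatif, B.-E. and Alquier, P. (2018). Consistency of variational Bayes inference for estimation and model selection in mixtures. *Electron. J. Stat.* 12.

Chiquet, J., Mariadassou, M. and Robin, S. (2021). The Poisson-lognormal model as a versatile framework for the joint analysis of species abundances. *Front. Ecol. Evol.* 9.

Hall, P., Ormerod, J. T. and Wand, M. P. (2011). Theory of Gaussian variational approximation for a Poisson mixed model. *Statist. Sinica* 21.

Hironaka, H. (1973). Subanalytic sets. In *Number Theory, Algebraic Geometry and Commutative Algebra*. Kinokuniya.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* 44.

Jaakkola, T. S. and Jordan, M. I. (1998). Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*. Kluwer.

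Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. 42nd STOC*.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.

Leroux, B. G. (1992). Consistent estimation of a mixing distribution. *Ann. Statist.* 20.

Li, J. Q. and Barron, A. R. (1999). Mixture density estimation. *NIPS* 12.

Liu, P., Dang, U. J. and Subedi, S. (2026). Latent-class Poisson-lognormal mixed models for clustering multivariate longitudinal count data. arXiv:2610.12860.

Pham, T. M., Le, D. and Ho, N. (2026). Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.

*Separation-dependent minimax rates for finite location-scale Gaussian mixtures* (2027). arXiv:2612.46005.

Subedi, S. and Browne, R. (2020). A parsimonious family of multivariate Poisson-lognormal distributions for clustering multivariate count data. arXiv:2004.06857.

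Turner, R. E. and Sahani, M. (2011). Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*. Cambridge University Press.

Wang, C. and Yang, Y. (2024). Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.

Watanabe, K. and Watanabe, S. (2006). Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *J. Mach. Learn. Res.* 7.

Westling, T. and McCormick, T. H. (2019). Beyond prediction: a framework for inference with variational approximations in mixture models. *J. Comput. Graph. Statist.* 28.

Zhang, Yangfan and Yang, Y. (2023). Bayesian model selection via mean-field variational approximation. arXiv:2312.10607.

Zhang, Yuyang and Zhang, Q. (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.

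---

# Supplementary Materials

## A Discussion

Separating $\theta$ from the local variables costs $O(\log n)$ in the ELBO, whereas restricting the local factors costs order $n$. Redundant components reduce the second cost, and at fixed depth no fixed value of $\phi_0$ can offset this gain.

Our results concern global optima, fixed dimension and a known observation model. They do not cover a learned decoder, or variational families that make $S_i$ and $U_i$ independent. The constants are not explicit, so the results are compatible with the correct selections at moderate $n$ reported by Subedi and Browne (2020). We leave open the growth rate of $\widehat K$ without an upper bound, and the threshold for other observation models.

## B Applications of the Theory to Concrete Examples

**Example 1 (Poisson-lognormal mixtures at fixed depth).** Assumption A1 holds with $F=1$ and $B(x)=C(1+|x|^2)$. Take $\mathcal U=[-\infty,\infty]^d$. A measure $H$ that yields $p^*$ has no mass where some $u_j=+\infty$, since $f$ vanishes there. The generating function of $X$ determines the Laplace transform of $(e^{U_j})_j$ on $[0,N]^d$, and hence determines $H$. This proves A2. Since $\log f(x\mid u)$ is never quadratic in $u$, A4 holds for both Gaussian families.

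**Example 2 (A fixed nonlinear decoder).** Let $X=\Xi(U)+\sigma Z$ with $Z$ standard normal. Suppose $\Xi$ is continuous, injective and of at most exponential growth, with $|\Xi(u)|\to\infty$ as $|u|\to\infty$. Then A1 holds with constant $F$. Deconvolution gives A2 on the one-point compactification. If $\Pi_{x,\eta}$ is Gaussian for almost every $x$, then $x^T\Xi(u)-|\Xi(u)|^2/2$ is a polynomial of degree at most two in $u$ for those $x$. Both $\Xi$ and $|\Xi|^2$ then have degree at most two, so $\Xi$ is affine. Thus A4 holds for Gaussian local families whenever $\Xi$ is not affine.

**Example 3 (Factorized local families).** The family of all product measures satisfies A3. In Example 1, and in the linear model $X=U+\sigma Z$, the likelihood factorizes over coordinates. Hence A4 holds exactly when some true covariance matrix is not diagonal.

## C Technical Highlights

Theorem 4 rests on three lemmas, all stated under Assumption B. We write $\tilde O(N^{-a})$ for a quantity bounded in absolute value by $N^{-a+o(1)}$ as $N\to\infty$, uniformly in $n$, $x$ and parameters in a fixed compact set.

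The first lemma isolates the part of the gap that depends on the component. Set $\iota=0$ for the full Gaussian family and $\iota=1$ for the diagonal family. Let $y_j=\log(x_j/N)$ and $\mathcal X=\{x:\max_j|y_j|\le(\log N)^{3/4}\}$. On $\mathcal X$ define
$$
D_\eta(x)=\frac1{12}\sum_je^{-2y_j}\big\{(\Lambda(y-\mu))_j-3\Lambda_{jj}\big\}+\frac\iota2\sum_{j<l}\Lambda_{jl}^2e^{-y_j-y_l},
$$
and set $D_\eta=0$ elsewhere. Both $D_\eta$ and its gradient in $\eta$ are $\tilde O(1)$. We write $\mathbb E_\eta$ for expectation when $U\sim\gamma_\eta$.

**Lemma 7 (Expansion of the local gap).** *There are functions $\Delta_0$ and $\mathcal E$, free of $\eta$, such that*
$$
\sup_{\eta\in\Omega}\big|\Delta(x;\eta)-\Delta_0(x)-N^{-2}D_\eta(x)\big|\le\mathcal E(x),\qquad\mathbb E^*\mathcal E(X)^2=\tilde O(N^{-6}).
$$
*Moreover $\mathbb E_\eta D_\eta(X)=\Phi(\eta)+\tilde O(N^{-1})$, where*
$$
\Phi(\eta)=-\frac1{12}\sum_j(2+3\Lambda_{jj})\,\mathbb E_\eta e^{-2U_j}+\frac\iota2\sum_{j<l}\Lambda_{jl}^2\,\mathbb E_\eta e^{-U_j-U_l}.\tag{1}
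$$

The second lemma limits how far the parameters can move while the density stays near $p^*$. Assign each index $k$ to a nearest true atom $\eta^*_{l(k)}$, breaking ties by the smallest index, and write $\eta_k-\eta^*_{l(k)}=(a_k,b_k)$. Define
$$
W(\theta)=\sum_l\Big(\Big|\sum_{l(k)=l}w_k-w_l^*\Big|+\Big|\sum_{l(k)=l}w_ka_k\Big|\Big)+\sum_kw_k\big(|a_k|^2+|b_k|\big).
$$
Let $\mathcal V=\{1,\dots,4K_{\max}^2+3\}^d$ and $\mathcal A=\{jv:v\in\mathcal V,\ j=0,\dots,4K_{\max}\}$. Put
$$
M(\theta)=\max_{\alpha\in\mathcal A}\Big|\int e^{\alpha^Tu}\,(H_\theta-H^*)(du)\Big|,\qquad h_\theta=h(p_\theta,p^*).
$$

**Lemma 8 (Inverse bound).** *Let $K^*\le K\le K_{\max}$ and $s=K-K^*+1$. Then $W(\theta)^s\le CM(\theta)$ and $M(\theta)\le Ch_\theta$ for all $\theta\in\Theta_K$ and $N\ge1$.*

The exponent corresponds to that of Zhang and Zhang (2026). We give a proof because we need the bound uniformly in $N$ and without a lower bound on the weights.

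The third lemma supplies the logarithmic penalty. Prior-mass estimates play a similar role in Chambaz and Rousseau (2008).

**Lemma 9 (Prior mass).** *Under Assumption P, for $K^*<K\le K_{\max}$ there is $c_1\in(0,1)$ such that $\pi_K(h_\theta\le\delta)\le C\delta^{d_{K^*}+c_1}$ for all $\delta\le1$ and $N\ge1$.*

## D Proofs of Main Results

### D.1 Proof of Lemma 1

(a) A supremum of expectations is at most the expectation of the supremum. Since the log-sum-exp function is increasing and convex,
$$
\log\tilde p_q(x)\le\mathbb E_q\log\tilde p_\theta(x).\tag{2}
$$
Sum over the data and use the inequality $\mathbb E_q\ell_n-D_{\rm KL}(q\|\pi_K)\le\log\int e^{\ell_n}d\pi_K$.

(b) The Gaussian log-density is linear in the natural coordinates $(\Lambda\mu,\Lambda)$, apart from a smooth term free of $u$. Hence, if $\eta'$ is uniform on a small ball of radius $\varrho$ about $\eta$ in these coordinates,
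$$
\mathbb E\,\lambda(x;r,\eta')\ge\lambda(x;r,\eta)-C\varrho^2\qquad\text{for all }x,r.\tag{3}
$$
Let $w_1$ be the largest weight. Put $v_k=w_k+1/n$ and $\varrho_k=c(nv_k)^{-1/2}$, with $c$ small. Define $q$ by drawing independently each $\eta'_k$ from the ball of radius $\varrho_k$ about $\eta_k$, and each $w'_k$ with $k\ge2$ uniformly from $[v_k(1-\varrho_k),v_k(1+\varrho_k)]$. Set $w_1'=1-\sum_{k\ge2}w'_k$.

For $k\ge2$ we have $\exp(\mathbb E\log w_k'-C\varrho_k^2)\ge v_k(1-C'\varrho_k^2)\ge w_k$. The weight $w_1'$ lies within $O(n^{-1/2})$ of $w_1\ge1/K$ and has mean $w_1-O(1/n)$, so $\mathbb E\log w_1'\ge\log w_1-C/n$. Therefore $\tilde p_q\ge e^{-C/n}\tilde p_\theta$. Finally,
$$
D_{\rm KL}(q\|\pi_K)\le C-m\sum_k\log\varrho_k-\sum_{k\ge2}\log(v_k^{\phi_0}\varrho_k)\le\frac{d_K}2\log n+\Big(\frac{m+1}2-\phi_0\Big)\sum_k\log v_k+C' .\qquad\blacksquare
$$

### D.2 Proof of Theorem 2

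We show that every fixed order loses a multiple of $n$, that large orders lose an arbitrarily small multiple, and that one added component recovers a fixed share of the difference. By A1 and Jensen's inequality, $0\le\log(F/p^*)\le CB$, so $\log(F/p^*)$ is integrable.

**Step 1: a fixed order has a linear deficit.** We prove that for some $c>0$, almost surely for large $n$,
$$
\sup_{\Theta_K}\ell_n\le\ell_n^*-2cn.\tag{4}
$$
The argument uses the compactification method of Kiefer and Wolfowitz (1956).

The gap $\Delta(x;\cdot)$ is lower semicontinuous. Indeed, if $\eta_j\to\eta$, then $\Pi_{x,\eta_j}\to\Pi_{x,\eta}$ weakly. Any $r_j\in\mathcal Q$ with bounded $D_{\rm KL}(r_j\|\Pi_{x,\eta_j})$ are therefore tight. Their limit points lie in $\mathcal Q$, and $D_{\rm KL}$ is jointly lower semicontinuous. The same argument shows that $\Delta(x;\eta)=0$ only if $\Pi_{x,\eta}\in\mathcal Q$.

Let $\Gamma$ be the closure of $\{\gamma_\eta\}$ in the compact space of probability measures on $\mathcal U$. The map $\eta\mapsto\gamma_\eta$ is a homeomorphism onto its image. This image is locally compact, and hence open in $\Gamma$. Define $\bar g(x;\gamma)=\tilde g(x;\eta)$ if $\gamma=\gamma_\eta$, and $\bar g(x;\gamma)=\int f(x\mid u)\gamma(du)$ otherwise. The last integral is continuous in $\gamma$ and dominates $\bar g$, so $\bar g(x;\cdot)$ is upper semicontinuous on $\Gamma$.

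For $\omega=(w,\gamma_1,\dots,\gamma_K)$, put $\bar p_\omega=\sum_kw_k\bar g(\cdot;\gamma_k)$ and $H=\sum_kw_k\gamma_k$. Then $\bar p_\omega\le\int f\,dH$, and the right side has total mass at most one by Fatou's lemma. Thus $\mathbb E^*\log(\bar p_\omega/p^*)\le0$, with equality only if $\bar p_\omega=\int f\,dH=p^*$ almost everywhere.

Suppose equality holds. By A2, $H=H^*$. Each $\gamma_k$ of positive weight then has a density on $\mathbb R^d$ and is a weak limit of Gaussians, so it is a nondegenerate Gaussian. Distinct Gaussian densities are linearly independent, so every $\gamma_{\eta^*_l}$ occurs with positive weight. The identity $\bar p_\omega=\int f\,dH$ now forces $\Delta(\cdot;\eta_l^*)=0$ almost everywhere for each $l$. This contradicts A4.

Hence $\mathbb E^*\log(\bar p_\omega/p^*)<0$ for every $\omega$. Since $\bar p_\omega\le F$, upper semicontinuity and monotone convergence give each $\omega$ a neighborhood over which the supremum of $\log(\bar p/p^*)$ has negative mean. A finite subcover and the strong law prove (4).

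**Step 2: some finite order has a smaller deficit.** Let $H_j\to H^*$ weakly, with each $H_j$ finitely supported in $\mathbb R^d$. For $a\in(0,1)$, the density $(1-a)\int f\,dH_j+af(\cdot\mid0)$ lies between $aFe^{-B}$ and $F$. By dominated convergence, its expected log-ratio to $p^*$ has a limit that is at least $\log(1-a)$. So there are positive weights $w'_j$ and points $u_j$, $j\le J$, with
$$
\mathbb E^*\log\frac{\sum_jw_j'f(X\mid u_j)}{p^*(X)}>-c,
$$
where $c$ is the constant in (4).

Let $\eta_j'=(u_j,\sigma^2I)$. Choosing $r=\gamma_{\eta_j'}$, which A3 permits, gives
$$
\tilde g(x;\eta'_j)\ge\exp\int\log f(x\mid u)\,\gamma_{\eta_j'}(du).
$$
By A1, the right side is at least $F(x)e^{-CB(x)}$ for $\sigma\le1$, and tends to $f(x\mid u_j)$ as $\sigma\to0$. For small $\sigma$, dominated convergence and the strong law show that $\theta'=(w'_j,\eta'_j)_{j\le J}$ satisfies
$$
\ell_n(\theta')\ge\ell_n^*-cn\tag{5}
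$$
almost surely for large $n$.

**Step 3: adding one component.** This step adapts the greedy arguments of Leroux (1992) and Li and Barron (1999). Assume (4) and (5), and let $\mathbb P_n$ denote the empirical average. Let $p$ be any function that is positive at the data and satisfies $n\mathbb P_n\log p\le\sup_{\Theta_K}\ell_n$. Then $\mathbb P_n\log(\tilde p_{\theta'}/p)\ge c$.

Fix $t>0$ so small that $b:=\log(1+te^c)-t>0$. Subadditivity of $z\mapsto\log(1+z)$ and convexity of $z\mapsto\log(1+te^z)$ give
$$
\sum_{j\le J}\Big[\mathbb P_n\log\Big(1+\frac{tw_j'\tilde g(\cdot;\eta_j')}p\Big)-\log(1+tw'_j)\Big]\ge\mathbb P_n\log\Big(1+\frac{t\tilde p_{\theta'}}p\Big)-t\ge b.
$$
With $\alpha_j=tw_j'/(1+tw_j')$, some $j$ therefore satisfies
$$
\mathbb P_n\log\{(1-\alpha_j)p+\alpha_j\tilde g(\cdot;\eta_j')\}\ge\mathbb P_n\log p+b/J.\tag{6}
$$
Taking $p=\tilde p_\theta$ and maximizing over $\Theta_K$ proves the claim for the variational BIC.

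For the ELBO, take any $q$ with finite objective. By (2), we may use $p=\tilde p_q$ in (6). Independently of $\theta\sim q$, draw $\alpha$ uniformly within $n^{-1/2}$ of $\alpha_j$, and draw $\eta_{K+1}$ uniformly from the ball of radius $n^{-1/2}$ about $\eta'_j$ in natural coordinates. Let $q'$ be the resulting law on $\Theta_{K+1}$, with weights $((1-\alpha)w,\alpha)$. By (3),
$$
\tilde p_{q'}\ge e^{-C/n}\{(1-\alpha_j)\tilde p_q+\alpha_j\tilde g(\cdot;\eta_j')\}.
$$
In the coordinates $(\theta,\alpha,\eta_{K+1})$, the prior $\pi_{K+1}$ is the product of $\pi_K$, a Beta$(\phi_0,K\phi_0)$ law and the component prior. Hence $D_{\rm KL}(q'\|\pi_{K+1})\le D_{\rm KL}(q\|\pi_K)+C\log n$. The constants do not depend on $q$, so
$$
\widehat{\mathcal L}_{K+1}\ge\widehat{\mathcal L}_K+nb/J-C\log n.\qquad\blacksquare
$$

### D.3 Proof of Lemma 7

We call a quantity *negligible* if it is smaller than every power of $1/N$.

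**Step 1: the optimal Gaussian.** Let $x\in\mathcal X$, so that $x_j=N^{1+o(1)}$. Since $f\le1$, the objective $\lambda(x;\mathcal N(u^\circ,V),\eta)$ tends to $-\infty$ as $(u^\circ,V)$ leaves compact sets of nondegenerate parameters. A maximizer $r$ therefore exists. With $\sigma_j^2=V_{jj}$ and $\beta_j=Ne^{u_j^\circ+\sigma_j^2/2}$, it satisfies
$$
x-\beta=\Lambda(u^\circ-\mu),\qquad V^{-1}={\rm diag}(\beta)+\Lambda^\circ,\tag{7}
$$
where $\Lambda^\circ$ is $\Lambda$ if $\iota=0$ and the diagonal part of $\Lambda$ if $\iota=1$. In particular $V$ is bounded.

Put $\xi_j=\log(\beta_j/x_j)=u_j^\circ+\sigma_j^2/2-y_j$. The first equation in (7) gives
$$
x_j(e^{\xi_j}-1)+(\Lambda\xi)_j=O(1+|y|).
$$
Multiply by $\xi_j$ and sum. Since $\xi_j(e^{\xi_j}-1)\ge0$, we get $|\xi|=O(1+|y|)$, and hence $\beta-x=\tilde O(1)$. It follows that $\xi$, $V$ and $u^\circ-y$ are $\tilde O(N^{-1})$. Substituting in (7),
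$$
\beta=x-\Lambda(y-\mu)+\tilde O(N^{-1}),\qquad\sigma_j^2=\beta_j^{-1}-\Lambda_{jj}\beta_j^{-2}+\tilde O(N^{-3}),\qquad V_{jl}=\tilde O(N^{-2})\ \ (j\ne l).\tag{8}
$$

**Step 2: the gap.** Under $r$, write $U_j=u_j^\circ+\sigma_jZ_j$. The $Z_j$ are standard normal, with correlations $\tilde O(N^{-1})$. By (7), $d\Pi_{x,\eta}/dr\propto e^{-R}$, where
$$
R=\sum_j\beta_j\Big\{e^{\sigma_jZ_j-\sigma_j^2/2}-1-\sigma_jZ_j-\frac{\sigma_j^2}2(Z_j^2-1)\Big\}+\iota\sum_{j<l}\Lambda_{jl}\sigma_j\sigma_lZ_jZ_l .
$$
Since $\mathbb ER=0$, we have $\Delta(x;\eta)=\log\mathbb Ee^{-R}$.

Let $\kappa_j=\beta_j\sigma_j^2=1+\tilde O(N^{-1})$. The generating function of the Hermite polynomials gives $R=\sum_{b\ge1}R_b$, where
$$
R_b=\sum_j\kappa_j\sigma_j^b\frac{{\rm He}_{b+2}(Z_j)}{(b+2)!}+\mathbf 1\{b=2\}\,\iota\sum_{j<l}\Lambda_{jl}\sigma_j\sigma_lZ_jZ_l .
$$
Each $R_b$ is a centered polynomial of parity $(-1)^b$. On $|Z|\le\log N$ we have $R_b=\tilde O(N^{-b/2})$ and $R=R_1+\dots+R_5+\tilde O(N^{-3})$.

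The region $|Z|>\log N$ contributes negligibly to $\mathbb Ee^{-R}$. To see this, note that $e^{-R}$ times the density of $Z$ is log-concave, because $\Pi_{x,\eta}$ is. This product is bounded at the origin, and on $|Z|=\log N$ it is at most $e^{-(\log N)^2/3}$ times its value there. Outside that sphere it is therefore at most $Ce^{-|Z|(\log N)/3}$. The same region contributes negligibly to polynomial moments.

We may thus expand the exponential and then the logarithm. Terms of odd order vanish by symmetry, which leaves
$$
\Delta=\tfrac12\mathbb ER_1^2+\Big[\tfrac12\mathbb ER_2^2+\mathbb ER_1R_3-\tfrac12\mathbb ER_1^2R_2+\tfrac1{24}\big\{\mathbb ER_1^4-3(\mathbb ER_1^2)^2\big\}\Big]+\tilde O(N^{-3}).
$$
Replacing $\kappa_j$ by one and the correlations by zero changes the bracket by $\tilde O(N^{-3})$. The bracket is a combination of joint cumulants, and cumulants add over independent coordinates. For independent coordinates and $j\ne l$, the product $Z_jZ_l$ is orthogonal to $R_1^2$ and to every ${\rm He}_4(Z_i)$. So, for an absolute constant $c_0\in\mathbb R$, the bracket equals
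$$
c_0\sum_jx_j^{-2}+\frac\iota2\sum_{j<l}\frac{\Lambda_{jl}^2}{x_jx_l}+\tilde O(N^{-3}).
$$
Next, $\mathbb E\,{\rm He}_3(Z_j){\rm He}_3(Z_l)=6\,{\rm corr}(Z_j,Z_l)^3$. Together with (8), this gives
$$
\tfrac12\mathbb ER_1^2=\frac1{12}\sum_j\beta_j^2\sigma_j^6+\tilde O(N^{-3})=\sum_j\Big\{\frac1{12x_j}+\frac{(\Lambda(y-\mu))_j-3\Lambda_{jj}}{12x_j^2}\Big\}+\tilde O(N^{-3}).
$$
The expansion therefore holds on $\mathcal X$, with $\Delta_0(x)=\sum_j\{(12x_j)^{-1}+c_0x_j^{-2}\}$ and $\mathcal E=\tilde O(N^{-3})$.

**Step 3: expectations.** Let $\zeta_j=X_j/(Ne^{U_j})-1$. Gaussian and Poisson tail bounds show that, outside an event of negligible probability,
$$
\max_j|U_j|\le(\log N)^{3/4}-1\quad\text{and}\quad\max_j|\zeta_j|\le1/2 .
$$
These two conditions imply $X\in\mathcal X$.

Off $\mathcal X$, set $\Delta_0=0$. Since $g\le1$, the choice $r=\mathcal N(0,I)$ gives $0\le\Delta\le-\log\tilde g\le C(N+|x|^2)$, and we take this bound as $\mathcal E(x)$. Because $\mathbb E^*|X|^8\le CN^8$, the Cauchy–Schwarz inequality shows that this region contributes negligibly to $\mathbb E^*\mathcal E^2$.

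Finally, $y_j=U_j+\log(1+\zeta_j)$. Given $U$ in the range above, $\zeta$ has mean zero and variance $\tilde O(N^{-1})$. A second-order Taylor expansion in $\zeta$ shows that replacing $y$ by $U$ in the formula for $D_\eta$ changes its expectation by $\tilde O(N^{-1})$. Gaussian integration by parts gives $\mathbb E_\eta[e^{-2U_j}(\Lambda(U-\mu))_j]=-2\mathbb E_\eta e^{-2U_j}$, and (1) follows. $\blacksquare$

### D.4 Proof of Lemma 8

The normalized falling factorial $T_\alpha=\prod_jN^{-\alpha_j}X_j(X_j-1)\cdots(X_j-\alpha_j+1)$ has conditional mean $e^{\alpha^TU}$. Its second moment is bounded uniformly in $\theta$ and $N\ge1$. The Cauchy–Schwarz inequality then gives $M\le Ch_\theta$.

To prove $W^s\le CM$ we use two known facts.

* *Sign changes* (Kalai et al., 2010). A linear combination of $J$ univariate Gaussian densities changes sign at most $2J-2$ times. The case of repeated variances follows from the case of distinct variances by perturbation.
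* *Curve selection* (Hironaka, 1973). If $z$ is in the closure of a subanalytic set, there is a real analytic arc $z(t)$ with $z(0)=z$ that lies in the set for small $t>0$.

In Steps 1–3, all $O(\cdot)$ statements refer to $t\downarrow0$.

**Step 1: distinct limits cannot cancel.** Let $f_t$ be a linear combination of $J$ univariate Gaussian densities. Suppose that its coefficients, means and variances are analytic at $t=0$, with positive limiting variances. Group the terms by their limiting mean and variance, and let $f_{t,I}$ be the sum over group $I$. Take either $\psi_j(u)=u^j$ for all $j$, or $\psi_j(u)=e^{ju}$ for all $j$. We claim that, for each group $I$ and each polynomial $P$,
$$
\int Pf_{t,I}=O\Big(\max_{0\le j\le2J-2}\Big|\int\psi_jf_t\Big|\Big).\tag{9}
$$

Each $f_{t,I}(u)$ is holomorphic in $t$ on a fixed disc, where it is bounded by $Ce^{-cu^2}$. Its Taylor coefficients are polynomials times the limiting Gaussian density of the group. If all coefficients of all groups vanish, there is nothing to prove. Otherwise, let $p$ be the lowest order at which some group has a nonzero coefficient. The left side of (9) is then $O(t^p)$.

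Polynomial multiples of distinct Gaussian densities are linearly independent, as their behavior at $+\infty$ shows. Hence $t^{-p}f_t$ converges to a nonzero analytic function $\bar f$, with a Gaussian dominating function. This limit changes sign at no more than $2J-2$ points $u_i$. Let $\psi$ be $\prod_i(u-u_i)$ or $\prod_i(e^u-e^{u_i})$, according to the choice of the $\psi_j$. Then $\psi$ lies in the span of $\psi_0,\dots,\psi_{2J-2}$, and $\psi\bar f$ has constant sign. So $\int\psi\bar f\ne0$, and the maximum in (9) is at least $ct^p$. This proves (9).

**Step 2: a single cluster.** Let $I$ have at most $s$ elements. For $k\in I$, let $w_k(t)\ge0$, $a_k(t)$ and $b_k(t)$ be real analytic functions with $a_k(0)=b_k(0)=0$. For a constant $w^*$, define $m_j(t)$ by
$$
\sum_{k\in I}w_ke^{a_kz+b_kz^2/2}-w^*=\sum_{j\ge0}m_j\frac{z^j}{j!}.
$$
Put $\rho_k=|a_k|+|b_k|^{1/2}$ and $\rho=\max_{k\in I}\rho_k$. We claim that, for any function $M(t)\ge0$,
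$$
m_j=O(M\rho^{j-2s})\ \text{ for }0\le j\le2s\quad\Longrightarrow\quad\sum_{k\in I}w_k\rho_k^{2s}=O(M).\tag{10}
$$

We use induction on $|I|$. The conclusion is trivial if $I$ is empty or $\rho\equiv0$. Otherwise, after replacing $t$ by $t^2$, we have $\rho\asymp t^p$ for an integer $p\ge1$. The functions $a_kt^{-p}$ and $b_kt^{-2p}$ are then analytic at zero. For a large constant $v$, consider the signed measure
$$
\sum_{k\in I}w_k\,\mathcal N(a_kt^{-p},\,v+b_kt^{-2p})-w^*\mathcal N(0,v).
$$
Its moment generating function is $e^{vz^2/2}\sum_jm_jt^{-pj}z^j/j!$. Its moments of order at most $2s$ are therefore $O(M\rho^{-2s})$.

Apply (9) with $J\le s+1$ and $P=1$. Every group with a limit other than $(0,v)$ has total weight $O(M\rho^{-2s})$. These groups consist exactly of the indices with $\rho_k\asymp\rho$, and there is at least one such index. Their weights are nonnegative, so they contribute $O(M)$ to the sum in (10).

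Deleting these indices changes $m_j$ by $O(M\rho^{j-2s})$ and decreases $\rho$. Since $j-2s\le0$, the remaining indices satisfy the hypothesis of (10). This completes the induction.

**Step 3: conclusion.** We may enlarge $\Omega$ to a compact semialgebraic set. Suppose that $W^s\le CM$ fails for every $C$. Apply curve selection to the bounded subanalytic set $\{(\theta,z):0<z<1,\ M(\theta)<zW(\theta)^s\}$, at a point of its closure with $z=0$. This gives an analytic arc $\theta(t)$ along which $W>0$ and $M=o(W^s)$. In particular $M\to0$.

The limits $\eta_k(0)$ and the true atoms form a set of at most $2K_{\max}$ points. For each pair of distinct points, choose a nonzero one of the two polynomials $v\mapsto v^T(\mu-\mu')$ and $v\mapsto v^T(\Sigma-\Sigma')v$. The product of these polynomials has degree at most $4K_{\max}^2$. Let $\mathcal V'$ be the subset of $\mathcal V$ on which the product is nonzero. No nonzero polynomial of degree at most $4K_{\max}^2+2$ vanishes on the grid $\mathcal V$, so no nonzero linear or quadratic form vanishes on $\mathcal V'$. Thus $\max_{v\in\mathcal V'}|v^Ta|$ and $\max_{v\in\mathcal V'}|v^Tbv|$ are norms on vectors and on symmetric matrices.

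For $v\in\mathcal V'$, apply (9), with exponential test functions, to the image of $H_{\theta(t)}-H^*$ under $u\mapsto v^Tu$. This projection keeps distinct limits distinct. The indices whose limit is not a true atom therefore have total weight $O(M)$. The set $I_l$ of indices with limit $\eta_l^*$ has total weight $w^*_l+O(M)$. Each $I_l$ is thus nonempty, so $|I_l|\le s$.

Form the coefficients $m_j$ of Step 2 from $w_l^*$ and $(w_k,v^Ta_k,v^Tb_kv)_{k\in I_l}$. They are fixed linear combinations of the moments of the corresponding group, so they are $O(M)$ by (9). The cases $j=0,1$ bound the first two terms of $W$ by $O(M)$. Since $\rho\le1$ for small $t$, (10) applies, and gives
$$
\sum_{k\in I_l}w_k(|a_k|^2+|b_k|)^s=O(M).
$$
Jensen's inequality now yields $W=O(M^{1/s})$, a contradiction. $\blacksquare$

### D.5 Proof of Lemma 9

It suffices to consider small $\delta$. If $h_\theta\le\delta$, Lemma 8 gives $M\le C\delta$ and $W\le C\delta^{1/s}$. Each true atom then has an assigned index whose weight is at least $\min_lw_l^*/(2K)$. The atom of this index is within $o(1)$ of the true atom as $\delta\to0$. At the cost of a constant factor, suppose these indices are $1,\dots,K^*$, in order.

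Fix $(w_k,\eta_k)_{k>K^*}$, and let $\theta,\theta'$ be two such parameters sharing these coordinates. With $\Psi(\eta)=(\mathbb E_\eta e^{\alpha^TU})_{\alpha\in\mathcal A}$, their moment vectors differ by
$$
\sum_{l\le K^*}\big\{(w_l-w_l')\Psi(\eta_l^*)+w'_l\nabla\Psi(\eta_l^*)(\eta_l-\eta_l')\big\}+o(|\theta-\theta'|),
$$
where $\sum_l(w_l-w'_l)=0$. Lemma 8 with $K=K^*$ gives $M(\vartheta)\ge c|\vartheta-\theta^*|$ for $\vartheta\in\Theta_{K^*}$ near $\theta^*$. So the differential of the moment map at $\theta^*$ is injective. Since the $w'_l$ are bounded below, the displayed difference has norm at least $c|\theta-\theta'|$. It follows that $|\theta-\theta'|\le C\delta$.

The remaining $d_{K^*}$ coordinates therefore range over a set of volume $O(\delta^{d_{K^*}})$, and their factors in the prior density are bounded on this set.

The bound on $W$ also gives $w_K\min_l|\eta_K-\eta_l^*|^2\le C\delta^{1/s}$. Hence either $w_K\le C\delta^{1/(2s)}$, or $\eta_K$ is within $C\delta^{1/(4s)}$ of a true atom. Integrating the prior factors of $(w_k,\eta_k)_{k>K^*}$ over this event gives a further factor $O(\delta^{c_1})$. $\blacksquare$

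### D.6 Proof of Theorem 4

Put $\varepsilon_s=N^{-4s/(2s-1)}$ for $s\ge2$, and $\varepsilon_1=N^{-17/6}$. Then $\varepsilon_s/\varepsilon_{s+1}\to0$ as $N\to\infty$, for each $s\ge1$. Every $\tilde O(N^{-3})$ term below is at most $\varepsilon_1$ once $N_0$ is large.

**Step 1: reduction to a tilted likelihood.** Define
$$
\check p_\theta=\sum_kw_k\,g(\cdot;\eta_k)e^{-N^{-2}D_{\eta_k}},\qquad\tau_\theta=\log\frac{\check p_\theta}{p_\theta},\qquad L_n(\theta)=\sum_i\log\frac{\check p_\theta(X_i)}{\check p_{\theta^*}(X_i)} .
$$
The factor $e^{-\Delta_0}$ is common to all components, and so cancels in $\ell_n(\theta)-\ell_n(\theta^*)$. By Lemma 7 and Chebyshev's inequality, with probability at least $1-1/n$,
$$
\sup_\theta|\ell_n(\theta)-\ell_n(\theta^*)-L_n(\theta)|\le2\sum_i\mathcal E(X_i)\le4n(\mathbb E^*\mathcal E^2)^{1/2}\le n\varepsilon_1.\tag{11}
$$

Let $\Phi(\theta)=\sum_kw_k\Phi(\eta_k)$, and write $\mathbb E_\theta$ for expectation under $p_\theta$. We have $\tau_\theta=\tilde O(N^{-2})$. Expanding the exponential and using Lemma 7 gives $\mathbb E_\theta\tau_\theta=-N^{-2}\Phi(\theta)+\tilde O(N^{-3})$. Exchanging $p_\theta$ and $p^*$ changes the mean of $\tau_\theta$ or $\tau_{\theta^*}$ by $\tilde O(N^{-2})h_\theta$. Hence, under either law,
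$$
\mathbb E(\tau_\theta-\tau_{\theta^*})=-N^{-2}\{\Phi(\theta)-\Phi(\theta^*)\}+\tilde O(N^{-2})h_\theta+\tilde O(N^{-3}).\tag{12}
$$

Let $K\ge K^*$ and $s=K-K^*+1$. Since $\Phi$ is smooth, a Taylor expansion about the true atoms and Lemma 8 give $|\Phi(\theta)-\Phi(\theta^*)|\le CW(\theta)\le Ch_\theta^{1/s}$. By (12) and Young's inequality, for every $a>0$,
$$
Z_\theta:=\mathbb E^*\frac{\check p_\theta}{\check p_{\theta^*}}=\mathbb E_\theta e^{\tau_\theta-\tau_{\theta^*}}\le1+ah_\theta^2+C_a\varepsilon_s.\tag{13}
$$

**Step 2: a uniform upper bound.** The function $\nu_\theta=p_\theta e^{\tau_\theta-\tau_{\theta^*}}$ has total mass $Z_\theta$, and $h(\nu_\theta,p_\theta)=\tilde O(N^{-2})$. Thus $h^2(\nu_\theta,p^*)\ge h_\theta^2/2-\varepsilon_1$. Taking $a=1/4$ in (13),
$$
\mathbb E^*\sqrt{\check p_\theta/\check p_{\theta^*}}=\tfrac12\{1+Z_\theta-h^2(\nu_\theta,p^*)\}\le1-h_\theta^2/8+C\varepsilon_s .
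$$
For fixed $\theta$ and $z>0$, Markov's inequality gives
$$
\mathbb P^*\{L_n(\theta)>-nh_\theta^2/4+Cn\varepsilon_s+2z\}\le e^{-z}.\tag{14}
$$

These estimates also hold for atoms in a compact neighborhood of $\Omega$. In that neighborhood there is a grid of at most $n^C$ parameters such that each $\theta\in\Theta_K$ has a grid point $\theta'$ with
$$
w_k\le(1+K/n)w_k',\qquad|\mu_k-\mu'_k|\le1/n,\qquad n^{-1}I\preceq\Sigma_k'-\Sigma_k\preceq3n^{-1}I .
$$
For such a pair of Gaussians,
$$
\sup_u\frac{d\gamma_\eta}{d\gamma_{\eta'}}(u)=\Big(\frac{\det\Sigma'}{\det\Sigma}\Big)^{1/2}\exp\big\{\tfrac12(\mu-\mu')^T(\Sigma'-\Sigma)^{-1}(\mu-\mu')\big\}\le e^{C/n}.
$$
Hence $p_\theta\le e^{C/n}p_{\theta'}$, which implies $h^2(p_\theta,p_{\theta'})\le C/n$. Since $N^{-2}D_\eta$ is uniformly Lipschitz in $\eta$, we also have $L_n(\theta)\le L_n(\theta')+C$. A union bound in (14) now shows that, with probability at least $1-1/n$,
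$$
L_n(\theta)\le-nh_\theta^2/8+Cn\varepsilon_s+C\log n\qquad\text{for all }\theta\in\Theta_K.\tag{15}
$$

Let $\widehat{\mathcal C}_K$ denote either criterion. Lemma 1, (11) and (15) with $s=1$ give
$$
-\frac{d_{K^*}}2\log n-C\le\widehat{\mathcal C}_{K^*}-\ell_n(\theta^*)\le Cn\varepsilon_1+C\log n.\tag{16}
$$
If $K<K^*$, embed $\Theta_K$ in $\Theta_{K^*}$ by adding zero weights. Some true atom then receives no weight, so $W\ge\min_lw^*_l$, and $h_\theta\ge c$ by Lemma 8. Now (11), (15) and (16) give $\widehat{\mathcal C}_K-\widehat{\mathcal C}_{K^*}\le-cn$ when $N_0$ is large.

**Step 3: the upper bound for $K>K^*$.** Let $\delta^2=A\log n/n$. For a large constant $A$, (15) gives $L_n\le Cn\varepsilon_s-(d_{K^*}+1)\log n$ on $\{h_\theta>\delta\}$. On the complement, use $\mathbb E^*e^{L_n(\theta)}=Z_\theta^n$, inequality (13) with $a=c_1/(8A)$, and Lemma 9:
$$
\mathbb E^*\int_{h_\theta\le\delta}e^{L_n}\,d\pi_K\le C\delta^{d_{K^*}+c_1}\,n^{c_1/8}\,e^{Cn\varepsilon_s}.
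$$
Markov's inequality, (11) and Lemma 1(a) show that, with probability tending to one,
$$
\widehat{\mathcal L}_K\le\ell_n(\theta^*)+Cn\varepsilon_s-\Big(\frac{d_{K^*}}2+\frac{c_1}4\Big)\log n.\tag{17}
$$

For the variational BIC, let $\widehat{\mathcal L}'_K$ be the ELBO with $\phi_0=1$ and a uniform component prior on a compact neighborhood of $\Omega$. Since $(m+1)/2\ge1$, Lemma 1(b) gives $\widehat{\mathcal B}_K\le\widehat{\mathcal L}'_K+C$. Inequality (17) applies to $\widehat{\mathcal L}'_K$ as well. Combining these bounds with the left side of (16) proves the upper bound for both criteria.

**Step 4: the lower bound for $K>K^*$.** Let $(z_j,\omega_j)_{j\le s}$ be the Gauss–Hermite rule. Its weights are positive, and its moments agree with those of $\mathcal N(0,1)$ through order $2s-1$. Write $\eta_1^*=(\mu,\Sigma)$ and $v=\Sigma e_1/\sqrt{\Sigma_{11}}$, where $e_1$ is the first coordinate vector. For small $t>0$, define $\theta_t\in\Theta_K$ by replacing the first true component with $s$ components having
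$$
\text{weights }w_1^*\omega_j,\qquad\text{means }\mu+\sqrt t\,z_jv,\qquad\text{covariance }\Sigma-tvv^T .
$$
Their common precision matrix is
$$
\Lambda+\frac t{(1-t)\Sigma_{11}}\,e_1e_1^T,\tag{18}
$$
so only one diagonal entry of $\Lambda$ changes.

Since $v^T\Lambda v=1$, in suitable whitened coordinates the split affects a single coordinate. It replaces the standard normal density $\varphi$ by the density $\varphi_t$ of $\sum_j\omega_j\mathcal N(\sqrt t\,z_j,1-t)$. Both densities are averages of the $\mathcal N(\sqrt t\,z,1-t)$ density, over two laws of $z$ that share $2s-1$ moments. Taylor's formula in $\sqrt t\,z$ gives, for small $t$,
$$
|\varphi_t(u)-\varphi(u)|\le Ct^se^{-2u^2/5}.
$$
Also $\varphi_t(u)\ge ce^{-3u^2/5}$. We draw two consequences.

First, $\int(\varphi-\varphi_t)^2/\varphi_t\le Ct^{2s}$. By convexity and data processing for the $\chi^2$ divergence, uniformly in $N$,
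$$
h^2_{\theta_t}\le\mathbb E^*(p^*/p_{\theta_t})-1\le Ct^{2s}.\tag{19}
$$

Second, each exponential moment in (1), averaged over the $s$ new components, differs from its value at $\eta_1^*$ by $O(t^s)$. Since $s\ge2$, (18) gives
$$
\Phi(\theta_t)-\Phi(\theta^*)=-\frac{w_1^*\,t}{4(1-t)\Sigma_{11}}\,\mathbb E_{\eta^*_1}e^{-2U_1}+O(t^s)\le-ct.\tag{20}
$$

Now write
$$
L_n(\theta_t)=\sum_i\log\frac{p_{\theta_t}}{p^*}(X_i)+\sum_i(\tau_{\theta_t}-\tau_{\theta^*})(X_i).
$$
By (19) and Markov's inequality, the first sum is at least $-Cnt^{2s}-\log n$ with probability at least $1-1/n$. By (12), (19) and (20), the second sum has mean at least $n(cN^{-2}t-t^{2s}-\varepsilon_1)$. By Hoeffding's inequality, with probability at least $1-2/n$ it deviates from its mean by at most $\tilde O(N^{-2})\sqrt{n\log n}\le n\varepsilon_1+\log n$. Therefore
$$
L_n(\theta_t)\ge n\big(cN^{-2}t-Ct^{2s}-2\varepsilon_1\big)-2\log n .
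$$

Choose $t=c'N^{-2/(2s-1)}$ with $c'$ small. Then $L_n(\theta_t)\ge cn\varepsilon_s-2\log n$ when $N_0$ is large. The weights of $\theta_t$ are bounded below, and its atoms lie in a fixed compact subset of the interior of $\Omega$. So (11) and Lemma 1(b) give
$$
\widehat{\mathcal C}_K\ge\ell_n(\theta^*)+cn\varepsilon_s-C\log n .
$$
Subtracting the upper bound in (16), and using $\varepsilon_1/\varepsilon_s\to0$, completes the proof. $\blacksquare$

### D.7 Proofs of Corollary 5 and Proposition 6

*Corollary 5.* For $s=K_{\max}-K^*+1$ we have $n\varepsilon_s/\log n=(N_n^{\rm crit}/N)^{4s/(2s-1)}$.

In case 1 this ratio is small, and $\varepsilon_{s'}\le\varepsilon_s$ for all $s'\le s$. Theorem 4 then gives $\widehat{\mathcal C}_K<\widehat{\mathcal C}_{K^*}$ for every $K\ne K^*$.

In case 2 the ratio is large, so $\widehat{\mathcal C}_{K_{\max}}-\widehat{\mathcal C}_{K^*}\ge cn\varepsilon_s/2$. Every $K<K_{\max}$ satisfies $\widehat{\mathcal C}_K-\widehat{\mathcal C}_{K^*}\le Cn\varepsilon_{s-1}$, which is smaller once $N_1$ is large. $\blacksquare$

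*Proposition 6.* Repeat Steps 2 and 3 of Appendix D.6 with $D_\eta$ replaced by zero. Then $L_n$ is the exact log-likelihood ratio, $Z_\theta=1$ and $\nu_\theta=p_\theta$. All terms in $\varepsilon_s$ disappear, and no lower bound on $N$ is needed, because Lemmas 8 and 9 hold for all $N\ge1$.

In place of (11), use $\ell_n(\theta)\le\ell_n^*+L_n(\theta)$, which holds for every local family. With probability tending to one, we obtain $\widehat{\mathcal C}_K\le\ell_n^*-cn$ for $K<K^*$, and
$$
\widehat{\mathcal C}_K\le\ell_n^*-\Big(\frac{d_{K^*}}2+\frac{c_1}4\Big)\log n+C\qquad\text{for }K>K^* .
$$
On the other hand, Markov's inequality gives $\ell_n(\theta^*)\ge\ell_n^*-\sum_i\max_l\Delta(X_i;\eta_l^*)=\ell_n^*-o_P(\log n)$. By Lemma 1(b) and the definition of $\widehat{\mathcal B}_{K^*}$,
$$
\widehat{\mathcal C}_{K^*}\ge\ell_n^*-\frac{d_{K^*}}2\log n-o_P(\log n).
$$
Hence $\widehat K=K^*$ with probability tending to one. $\blacksquare$
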